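# THE EXACT ORDER OF THE BIAS OF BOUNDARY CORRECTED RÉNYI ENTROPY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting nearest neighbor estimators of Rényi entropy is known to reduce their boundary bias to $o(M^{-1/n})$, for $M$ points in dimension $n\ge2$. We determine how far such weighting can go. The density is bounded away from zero on an unknown bounded support and is $C^s$ up to a $C^\gamma$ boundary, $\gamma>1$. It may also jump across disjoint interior $C^\gamma$ surfaces. With $r=\min(2s,\,s+1,\,2\gamma-1)$, fixed distribution-free weights give the bias $O(M^{-r/n}+M^{-1})$ for every order $\beta>0$, including the Shannon entropy. For $r<n$, no fixed weights achieve a better worst-case order. For $r>n/2$, a slowly growing number of neighbors gives an efficient estimator.

## 1. INTRODUCTION

The Shannon entropy [1] and the Rényi entropies [2] quantify how spread out a distribution is. For a density $p$ on $\mathbb R^n$, they can be estimated from the nearest neighbor distances in an i.i.d. sample $(X_i)_{i=1}^M$ [3, 4]. When $p$ jumps to zero at the boundary of its support, these estimators typically have a bias of order $M^{-1/n}$. For $n\ge3$ this dominates their standard deviation.

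Liitiäinen, Lendasse and Corona [5] cancelled this term by combining several neighbors, using the expansion of [6]. Their main theorem gives the bias $o(M^{-1/n})$ for orders $0<\beta<1$, when the density and the boundary are twice differentiable. They left open higher order corrections and the choice of weights with small variance.

The closest later work is the following.

- Sricharan, Raich and Hero [7] detect the points near the boundary and obtain a bias of order $M^{-2/n}$, up to logarithms.
- Ensemble methods reach the rate $M^{-1/2}$. They do so with $n$ derivatives in [8], and with smoothness $s>n/2$ in the nearest neighbor version of Moon, Sricharan and Hero [9]. The support in [9] is a cube. An extension to smooth boundaries is suggested there but not proved.
- Berrett, Samworth and Yuan [10] use higher order weights to estimate the Shannon entropy efficiently when $s>n/2$. Their assumptions exclude a jump at the boundary. Other functionals are treated in [11].

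In this paper, we treat unknown curved boundaries of finite smoothness. For a $C^s$ density that is bounded away from zero on a bounded support with $C^\gamma$ boundary, $\gamma>1$, the bias is governed by

$$r=\min(2s,\;s+1,\;2\gamma-1).\tag{1}$$

Each of the three terms is an actual obstruction for every fixed choice of weights. In the setting of [5], where $s=\gamma=2$, the bias improves from $o(M^{-1/n})$ to $O(M^{-3/n}+M^{-1})$, and the root mean square error is $O(M^{-1/2})$ for $n\le6$. In general, fixed weights attain the rate $M^{-1/2}$ uniformly if and only if $s\ge\max(n/4,\,n/2-1)$ and $\gamma\ge(n+2)/4$.

Several ideas are borrowed. Cancelling gamma ratios by weights comes from [5, 10], and such ratios appear to all orders on closed manifolds in [12]. The gain from $s$ to $2s$ after integration is familiar for quadratic functionals [13]. Dyadic smoothing and telescoping are standard in Littlewood–Paley theory [14]. The new step is to apply them to the boundary itself.

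Sections 2–4 introduce the setting, the expansion and the estimator. Section 5 proves the expansion and Section 6 proves its sharpness. Section 7 treats the asymptotic variance.

## 2. RÉNYI ENTROPY AND THE CLASS OF DENSITIES

Fix $n\ge2$ and $\beta>0$, and put $b=1-\beta$. For $\beta\ne1$, let

$$I(p)=\int p^\beta dx,\qquad H_\beta(p)=b^{-1}\log I(p),\qquad \bar b=b.$$

For $\beta=1$, let $I(p)=H_1(p)=-\int p\log p\,dx$ and $\bar b=1$.

The space $C^s$ consists of the functions with bounded derivatives up to order $m=\lceil s\rceil-1$, those of order $m$ being Hölder continuous with exponent $s-m$.

Fix $s>0$, $\gamma>1$ and $L>1$. The class $\mathcal P=\mathcal P(s,\gamma,L)$ consists of the densities $p$ with two properties.

1. The set $\mathcal X=\{p>0\}$ lies in $B(0,L)$, and $1/L\le p\le L$ on $\mathcal X$.
2. Every ball of radius $1/L$ has Cartesian coordinates $x=(x',x_n)$ in which, almost everywhere on the ball,
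$$p=f^+1\{x_n>\phi(x')\}+f^-1\{x_n<\phi(x')\},\tag{2}$$
where $\|f^\pm\|_{C^s(\mathbb R^n)}\le L$ and $\|\nabla\phi\|_{C^{\gamma-1}(\mathbb R^{n-1})}\le L$.

The case $f^-=0$ describes the boundary, and $f^+=f^-$ describes a ball without a jump. Interior jumps are also allowed. We read the hypotheses of [5] as including bounded second derivatives and a positive lower bound for $p$. They then imply $p\in\mathcal P(2,2,L)$ for some $L$.

Write $A_hf(x)$ for the average of $f$ over $B(x,h)$, with $A_0f=f$. There is $u_0\in(0,1/2)$ such that

$$u_0\le A_hp(x)\le L\qquad\text{for a.e. }x\in\mathcal X\text{ and }0\le h\le2L.\tag{3}$$

Indeed, $p\ge1/(2L)$ on a truncated vertical cone of fixed size with apex $x$.

Throughout, $M$ is large. The positive constants $c,C$ depend only on $n,\beta,s,\gamma,L$ and, when these are fixed, on the weights.

## 3. THE EXPANSION OF NEAREST NEIGHBOR DISTANCES

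Let $d_{i,k}$ be the Euclidean distance from $X_i$ to its $k$-th nearest neighbor. Let $V$ be the volume of the unit ball, and put $v_{i,k}=Vd_{i,k}^n$. The mass $Y_k=\int_{B(X_1,d_{1,k})}p$ is independent of $X_1$ and has the Beta$(k,M-k)$ distribution. For fixed $z$ and $k+z>0$,

$$E[Y_k^z]=\mu_k(z):=\frac{\Gamma(k+z)\Gamma(M)}{\Gamma(k)\Gamma(M+z)}\asymp(k/M)^z.\tag{4}$$

By (3), $u_0v_{1,k}\le Y_k\le Lv_{1,k}$.

Let $k_0$ be the smallest positive integer exceeding $4(\beta-1)$. With $\Psi$ the digamma function, define for $k\ge k_0$

$$g_k(v)=\begin{cases}v^b/\mu_k(b),&\beta\ne1,\\ \log v-\Psi(k)+\Psi(M),&\beta=1,\end{cases}\qquad U_k=\frac1M\sum_{i=1}^Mg_k(v_{i,k}).$$

In both cases $g_k'(v)=\bar b\,v^{b-1}/\mu_k(b)$ and $E[g_k(Y_k/p(X_1))]=I(p)$.

For $\beta<1$ and $s=\gamma=2$, the result of [6] gives the term $j=1$ below, with remainder $o(M^{-1/n})$. We continue the expansion up to order $r$.

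**Theorem 1.** *Uniformly over $p\in\mathcal P$ and $k_0\le k\le\sqrt M$,*

$$E[U_k]=I(p)+\sum_{1\le j\le r}\kappa_j\,\frac{\mu_k(b+j/n)}{\mu_k(b)}+O(k^CM^{-r/n}).\tag{5}$$

*The coefficients $\kappa_j$ do not depend on $k$. For $j<r$, they are bounded and do not depend on $M$. If $r$ is an integer, $\kappa_r$ may depend on $M$ and is $O(\log M)$.*

The proof is given in Section 5. Note that the expansion can go beyond the number of derivatives of both the density and the boundary.

## 4. THE HIGHER ORDER BOUNDARY CORRECTED ESTIMATOR

Take weights $(w_k)_{k=k_0}^l$ with $\sum_kw_k=1$. We say that they have *order $J$* if

$$\sum_kw_k\frac{\Gamma(k+b+j/n)}{\Gamma(k+b)}=0,\qquad j=1,\dots,J.\tag{6}$$

Such weights exist on any $J+1$ values of $k$. To see this, write $\Gamma(k+b+j/n)=\int_0^\infty y^{k+b-1}y^{j/n}e^{-y}dy$. The determinant of this matrix is an integral of a product of two generalized Vandermonde determinants of equal sign, so it is positive.

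Define

$$U=\sum_kw_kU_k,\qquad \hat H=\begin{cases}b^{-1}\log\max(U,1/M),&\beta\ne1,\\U,&\beta=1.\end{cases}$$

For $J=1$ and $\beta<1$, this is the estimator of [5], with its normalization made explicit and with a truncation that keeps the logarithm defined.

**Theorem 2.** *Let the weights be fixed, and let $r$ be given by (1).*

*(a) If the weights have order $J\ge\lfloor r\rfloor$, then uniformly over $p\in\mathcal P$,*

$$|E[U]-I(p)|\le CM^{-r/n},$$
$$|E[\hat H]-H_\beta(p)|\le C(M^{-r/n}+M^{-1}),$$
$$E[(\hat H-H_\beta(p))^2]\le C(M^{-2r/n}+M^{-1}).$$

*(b) Let $L$ be large enough, depending on $n,s,\gamma$. Whatever the weights, for all large $M$,*

$$\sup_{p\in\mathcal P}|E[U]-I(p)|\ge cM^{-r/n}.$$

*The same lower bound holds for the bias of $\hat H$ if $\beta=1$ or $r<n$.*

If the order $J$ is below $\lfloor r\rfloor$, the terms $j>J$ remain in (5). This gives two further consequences.

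- The estimator of [5] itself has bias $O(M^{-2/n})$ when $s=\gamma=2$.
- Weights of order $\lfloor n/2\rfloor$ give the root mean square error $O(M^{-\min(r/n,1/2)})$ for all $s>0$ and $\gamma>1$ simultaneously.

For the Shannon entropy, one constraint per order suffices. The additional digamma constraint in [5, Section 6] is not needed.

To pass from $U$ to $\hat H$, we need a moment bound. Let $\Delta$ be the difference between $MU$ and the same sum computed without $X_1$, keeping the functions $g_k$. If $\mathrm{rk}_i$ is the rank of $X_1$ among the neighbors of $X_i$, then

$$\Delta=\sum_kw_kg_k(v_{1,k})+\sum_{i\ge2}\Delta_i,\qquad\Delta_i=\sum_{k\ge\mathrm{rk}_i}w_k\{g_k(v_{i,k})-g_k(v_{i,k+1})\}.\tag{7}$$

**Lemma 1.** *Suppose that the weights are fixed, or that they are supported on $l/2\le k\le l$ with $l\le\sqrt M$ and $|w_k|\le C/l$. Then $\|\Delta\|_4\le C$ and $\|U-E[U]\|_4\le CM^{-1/2}$.*

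*Proof.* Let $k_1$ be the first index used. By (4) and $k_1+4b>0$, the first sum in (7) is bounded in $L^4$. Moreover, $|\Delta_i|\le1\{\mathrm{rk}_i\le l\}\bar\Delta_i$, where

$$\bar\Delta_i=\frac Cl\Big(\frac Ml\Big)^b\int_{v_{i,k_1}}^{v_{i,l+1}}v^{b-1}dv,\qquad\|\bar\Delta_i\|_4\le\frac Cl.$$

For $b=0$, these bounds use the moments of $\log Y_k$ instead of (4).

By Stone's lemma [15], a sample point is among the $l$ nearest neighbors of at most $Cl$ others. The rank $\mathrm{rk}_i$ is uniform and independent of the ordered distances from $X_i$. Hence

$$E\Big[\Big(\sum_i|\Delta_i|\Big)^4\Big]\le(Cl)^3\,l\,E[\bar\Delta_2^4]\le C.$$

The Doob martingale differences of $MU$ have $L^4$ norm at most $2\|\Delta\|_4$. Burkholder's inequality gives the second claim. ∎

*Proof of Theorem 2(a).* The constraints (6) cancel the sum in (5), which gives the first bound. For $\beta=1$, Lemma 1 gives the rest.

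Let $\beta\ne1$. For any fixed weights, Theorem 1 shows that $\theta=E[U]$ tends uniformly to $I(p)\in[c,C]$. Also,

$$\Big|\log\max(U,1/M)-\log\theta-\frac{U-\theta}\theta\Big|\le C(U-\theta)^2+C\log M\cdot1\{U<\theta/2\}.\tag{8}$$

By Lemma 1, $P(U<\theta/2)\le CM^{-2}$. So the right side is $O(M^{-1})$ in $L^1$ and $O(M^{-1}\log M)$ in $L^2$. This proves the remaining bounds. ∎

The same argument shows that $E[\hat H]-H_\beta(p)=b^{-1}\log(\theta/I(p))+O(M^{-1})$. The last sentence of Theorem 2(b) therefore follows from the bound for $U$, which is proved in Section 6.

## 5. PROOF OF THE EXPANSION

### 5.1. Reduction to Ball Averages

For $G:\mathbb R\to\mathbb R$, let $\|G\|_N=\max_{m\le N}\sup|G^{(m)}|$ and

$$T_h(p;G)=\int p\,G(A_hp)\,dx.$$

**Proposition 1.** *There are $N$ and $h_0>0$ with the following property. For $p\in\mathcal P$ and $0<\eta\le h_0$, there are linear functionals $c_j$ such that, for $0<h\le h_0$,*

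$$\Big|T_h(p;G)-T_0(p;G)-\sum_{1\le j\le r}c_j(G)h^j\Big|\le C\|G\|_N\,h^r\big(1+|\log(h/\eta)|\big).\tag{9}$$

*For $j<r$, $c_j$ does not depend on $\eta$ and $|c_j(G)|\le C\|G\|_N$. If $r$ is an integer, $|c_r(G)|\le C(1+|\log\eta|)\|G\|_N$.*

*Proof of Theorem 1.* Let $F(y)=P(Y_k>y)$, $G_v(u)=F(vu)$ and $v=Vh^n$. Then

$$P(v_{1,k}>v)=T_h(p;G_v),\qquad P(Y_k/p(X_1)>v)=T_0(p;G_v).$$

Consequently,

$$E[U_k]-I(p)=\frac{\bar b}{\mu_k(b)}\int_0^\infty v^{b-1}\{T_h(p;G_v)-T_0(p;G_v)\}\,dv.\tag{10}$$

Both random variables are at most $Y_k/u_0$. Hence the range $v>v_0:=\min(Vh_0^n,1/(2L))$ contributes $O(e^{-cM})$.

For $v\le v_0$, only the values of $G_v$ on $[u_0,L]$ matter, by (3), and additive constants cancel. We may therefore replace $G_v$ by $\bar G_v$, the image of $G_v-G_v(u_0)$ under a fixed bounded linear extension operator from $[u_0,L]$ to $\mathbb R$. It satisfies

$$\|\bar G_v\|_N\le C\sum_{m=1}^{N+1}\int_{u_0}^L|G_v^{(m)}(u)|\,du.$$

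Differentiating the beta density gives

$$|y^mF^{(m)}(y)|\le C(k+My)^{m-1}y|F'(y)|\qquad(m\ge1,\ y\le1/2).\tag{11}$$

By Fubini's theorem and (4), for each fixed $z\ge b$,

$$\int_0^{v_0}v^{z-1}\|\bar G_v\|_N\,dv\le CE[Y_k^z(k+MY_k)^N]\le Ck^N(k/M)^z.$$

Apply (9) with $\eta=M^{-1/n}$. Since $h^r(1+|\log(h/\eta)|)\le C(\eta^r+h^{r+1}/\eta)$, its remainder contributes $O(k^CM^{-r/n})$ to (10).

For the $j$-th term, put $z=b+j/n$ and move the integral inside $c_j$. On $[u_0,L]$,

$$\frac d{du}\int_0^{v_0}v^{z-1}\bar G_v(u)\,dv=-u^{-z-1}E[Y_k^z1\{Y_k\le v_0u\}].$$

This equals $-u^{-z-1}\mu_k(z)$, up to an error that is exponentially small together with its first $N$ derivatives. The $j$-th term is thus $\mu_k(z)/\mu_k(b)$ times $c_j$ evaluated at a fixed function, up to an exponentially small error. This gives (5). ∎

### 5.2. Smoothing and Derivative Bounds

We now prove Proposition 1. Assume $\|G\|_N\le1$. Only finitely many derivatives are taken below, and $N$ is chosen larger than their number.

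Take a fixed smooth partition of unity on $B(0,L)$, subordinate to balls of radius $1/(2L)$. For small $h$, it suffices to treat

$$T_h(f,\phi)=\int\chi\,p\,G(A_hp)\,dx,$$

where $\chi$ is one cutoff, $f=(f^+,f^-)$, and $p$ is given by (2) on all of $\mathbb R^n$. Positivity of $p$ plays no further role in this section.

Let $f_\epsilon,\phi_\epsilon$ be convolutions at scale $\epsilon$ with a Schwartz kernel whose Fourier transform is compactly supported and equals one near the origin. Taylor's formula gives

$$|\partial^af_\epsilon|\le C\epsilon^{-(|a|-s)_+},\qquad|\partial^a\nabla\phi_\epsilon|\le C\epsilon^{-(|a|-\gamma+1)_+}.\tag{12}$$

We call data satisfying (12) *$\epsilon$-smooth*. Convex combinations of the smoothings at scales $\epsilon$ and $\epsilon/2$ are $\epsilon$-smooth.

The difference of these two smoothing kernels has its Fourier transform supported in an annulus. For each $m\ge0$, it is therefore a sum of $m$-th derivatives of Schwartz kernels with vanishing moments. Hence

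$$f_{\epsilon/2}-f_\epsilon=\sum_{|a|=m}\partial^a\delta_a,\qquad|\partial^{a'}\delta_a|\le C\epsilon^{s+m-|a'|}.\tag{13}$$

The same holds for $\phi$, with $\gamma$ in place of $s$. Summing over dyadic scales also gives $\phi-\phi_\epsilon=\sum_{|a|=m}\partial^a\delta_a$ with $|\delta_a|\le C\epsilon^{\gamma+m}$.

Consider functions $W(x',h,\vartheta)$, where $0\le h\le\epsilon\le h_0$ and the auxiliary variables $\vartheta$ range over a bounded set. For $\sigma\ge0$, write $W\in S^\sigma$ if

$$|\partial_{x',h}^a\partial_\vartheta^{a'}W|\le C_{a,a'}\,\epsilon^{-(|a|-\sigma)_+}$$

uniformly in $\epsilon$. The chain rule and the inequality $\sum_i(a_i-\sigma)_+\le(\sum_ia_i-\sigma)_+$ give three rules.

- **(R1)** The class is closed under sums, products, integration in $\vartheta$, composition with functions having bounded derivatives, and substitution of its members for auxiliary variables.
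- **(R2)** If $W\in S^\sigma$ and $Z$ is a bounded smooth solution of $W(x',h,\vartheta,Z)=0$, with $(\partial_ZW)^{-1}$ uniformly bounded, then $Z\in S^\sigma$. This follows by induction on the order of differentiation.
- **(R3)** If $W,Z\in S^\sigma$, then $h\nabla_{x'}W$ and $W(x'+hZ,h,\vartheta)$ are in $S^\sigma$. The first claim uses $h\le\epsilon$. It gives the second when $Z$ is an auxiliary variable, and (R1) then applies.

From now on, $\sigma=\min(s,\gamma-1)>0$. For $\epsilon$-smooth $(f,\phi)$, define the rescaled data

$$\psi(y')=\int_0^1y'\cdot\nabla\phi(x'+\lambda hy')\,d\lambda,\qquad\tilde f^\pm(y)=f^\pm\big((x',\phi(x'))+hy\big).$$

Both are in $S^\sigma$, with $y$ auxiliary. For $\psi$, this follows from (R1) and (R3). For $\tilde f^\pm$, a derivative of order $a$ in $(x',h)$ is a sum of terms. Each contains an $m$-th derivative of $f^\pm$ and derivatives of the inner map of orders $a_1,\dots,a_m\ge1$, with $\sum a_i=a$. The total power of $1/\epsilon$ is at most

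$$(m-\sigma)_++\sum_i(a_i-1-\sigma)_+\le(a-\sigma)_+.$$

A derivative in $y$ replaces $f^\pm$ by $h\nabla f^\pm$, which obeys the same bounds. The rescaled cutoff $\chi$ is in $S^\sigma$ for the same reason.

### 5.3. Balls That Meet the Boundary

Put $x(t)=(x',\phi(x')+ht)$ and

$$Q_t(y')=|y'|^2+(t-\psi(y'))^2,\qquad\mathcal E=\{(t,y'):Q_t(y')<1\}.$$

For $h>0$, the condition $(t,y')\in\mathcal E$ says that $B(x(t),h)$ contains the point of the graph above $x'+hy'$. The average $A_hp$ has limited smoothness where the ball becomes tangent to the graph. The following parametrization removes this singularity.

**Lemma 2.** *Let $(f,\phi)$ be $\epsilon$-smooth and let $h_0$ be small. Up to a null set, $\mathcal E$ has a parametrization*

$$\vartheta=(\tau,\lambda,\omega)\mapsto(t(\tau),Z(\vartheta)),\qquad\vartheta\in[-\tfrac\pi2,\tfrac\pi2]\times[0,1]\times\mathbb S^{n-2},$$

*with $t$ increasing and $t(0)=0$. The functions $t$ and $Z$, the Jacobian, and $A_hp(x(t(\tau)))$ all belong to $S^\sigma$.*

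Here $\omega$ is only a parameter, and $\mathbb S^0$ carries counting measure.

*Proof.* We have $\psi(0)=0$, $|\nabla\psi|\le C$ and $|\nabla^2\psi|\le C\epsilon^{\min(1,\gamma-1)}$. Choose a constant $t_1$ such that $Q_t>1$ everywhere when $|t|\ge t_1$. For small $h_0$, the Hessian of $Q_t$ lies between $\mathrm{Id}$ and $C\,\mathrm{Id}$ on $|t|\le t_1$, $|y'|\le t_1+2$.

Any minimizer $y_t$ of $Q_t$ satisfies $|y_t|\le|t|$, so it is unique. It belongs to $S^\sigma$ by (R2), and $y_t=(t-\psi(y_t))\nabla\psi(y_t)$. Put

$$\nu(t)=(1+|\nabla\psi(y_t)|^2)^{1/2},\qquad e(t)=(t-\psi(y_t))\,\nu(t).$$

Then $e^2=\min Q_t$, which vanishes only at $t=0$, and $(e^2)'=2e/\nu$. Thus $e'=1/\nu\ge c$. Define $t(\tau)$ by $e(t)=\sin\tau$. By (R2), it is in $S^\sigma$.

For $t=t(\tau)$, the set $\{Q_t<1\}$ is convex. Its boundary in direction $\omega$ from $y_t$ lies at distance $R\cos\tau$, where

$$R^2\int_0^1(1-\theta)\,\omega^T\nabla^2Q_t(y_t+\theta R\cos\tau\,\omega)\,\omega\,d\theta=1.$$

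The derivative of the left side in $R$ equals

$$R\int_0^1\omega^T\nabla^2Q_t(y_t+\theta R\cos\tau\,\omega)\,\omega\,d\theta\ge R,$$

also when $\cos\tau=0$. So there is a unique root in $[c,\sqrt2]$, and $R\in S^\sigma$ by (R2). Take $Z=y_t+\lambda R\cos\tau\,\omega$. The Jacobian is $t'(\tau)(R\cos\tau)^{n-1}\lambda^{n-2}$.

Finally, describe the part of the rescaled ball below the graph by $y_n=\psi(y')+t-\tilde t$, with $\tilde t>t$. This gives

$$A_hp(x(t))=A_hf^+(x(t))-\frac1V\int_{(\tilde t,y')\in\mathcal E,\ \tilde t>t}(\tilde f^+-\tilde f^-)\big(y',\psi(y')+t-\tilde t\big)\,d\tilde t\,dy'.$$

Insert the parametrization, with $t=t(\tau)$ and $\tilde t=t(\tau+\theta(\pi/2-\tau))$, $0\le\theta\le1$. Rule (R1) shows that the result is in $S^\sigma$. The formula also defines it at $h=0$. ∎

Let $\Omega^\pm$ be the two sides of the graph. Split $T_h=T_h^{\rm in}+T_h^{\rm lay}$, where

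$$T_h^{\rm in}=\sum_\pm\int_{\Omega^\pm}\chi f^\pm G(A_hf^\pm)\,dx.$$

The integrand of $T_h^{\rm lay}$ vanishes unless $B(x,h)$ meets the graph. For $\epsilon$-smooth data, substitute $x=x(t(\tau))$ on $\tau>0$ and on $\tau<0$. Lemma 2 then gives

$$T_h^{\rm lay}=h\int W(x',h)\,dx',\qquad W\in S^\sigma,\tag{14}$$

with $W$ supported in a fixed bounded set. In particular, $T_h$ is smooth on $0\le h\le\epsilon$.

### 5.4. Varying the Density and the Boundary

**Lemma 3.** *For $0\le h\le\epsilon$ and $\epsilon$-smooth $\phi$,*

$$|\partial_h^m\{T_h(f_{\epsilon/2},\phi)-T_h(f_\epsilon,\phi)\}|\le C\epsilon^{r-m}.$$

*If only $|\nabla\phi|\le C$ is assumed, then still $|T_h(f,\phi)-T_h(f_\epsilon,\phi)|\le C\epsilon^r$.*

*Proof.* Put $\delta=f_{\epsilon/2}-f_\epsilon$ and differentiate $T_h^{\rm in}$ along $f_\epsilon+\theta\delta$. The result is a sum of averages, over $|y|\le1$, of integrals

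$$\int_{\Omega^\pm}W(x,h)\,\delta^\pm(x+hy)\,dx.$$

Here $W$ has bounded support and $|\partial^a_{x,h}W|\le C\epsilon^{-(|a|-s)_+}$ for all $0\le h\le1$.

Use (13) to write $\delta^\pm$ as a divergence, and integrate by parts once. The $m$-th derivative in $h$ of the boundary term is $O(\epsilon^{s+1-m})$. That of the volume term is $O(\epsilon^{s+1-(1-s)_+-m})$. Both are $O(\epsilon^{r-m})$. This holds for every Lipschitz $\phi$ and all $h\le1$.

For the layer, use the data $f_\epsilon+\theta\epsilon^{-s}\delta$, with $\theta\in[0,1]$ as an auxiliary variable. The argument for (14) gives $W\in S^0$. Comparing $\theta=\epsilon^s$ with $\theta=0$, and including the factor $h$, gives the bound $C\epsilon^{s+1-m}$. This proves the first claim.

For the second, sum the bound for $T_h^{\rm in}$ with $m=0$ over the scales $\epsilon,\epsilon/2,\dots$. The layer has volume $O(h)$, so it contributes at most $Ch\|f-f_\epsilon\|_\infty\le C\epsilon^{s+1}$. ∎

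For the boundary, we use a first order expansion of $T_h$. Let $h>0$, and change a bounded function $p$ by $q$. Taylor's formula and the symmetry of $A_h$ show that $\int\chi pG(A_hp)$ changes by

$$\int q\,\mathcal D\,dx+O(\|q\|_1\|A_hq\|_\infty),\qquad\mathcal D=\chi G(A_hp)+A_h\big(\chi pG'(A_hp)\big).\tag{15}$$

The $L^1$ norm is taken over the $h$-neighborhood of the support of $\chi$. The function $\mathcal D$ is Lipschitz with constant $C/h$. These bounds use only $\|G\|_2\le1$.

**Lemma 4.** *For $0\le h\le\epsilon$,*

$$|\partial_h^m\{T_h(f_\epsilon,\phi_{\epsilon/2})-T_h(f_\epsilon,\phi_\epsilon)\}|\le C\epsilon^{r-m}.$$

*For $\epsilon/2\le h\le\epsilon$, also $|T_h(f_\epsilon,\phi)-T_h(f_\epsilon,\phi_\epsilon)|\le C\epsilon^r$.*

*Proof.* First take any $\epsilon$-smooth $(f,\phi)$ and $h>0$, and replace $\phi$ by $\phi+\delta$. The change $q$ is supported between the two graphs, so $\|q\|_1\le C\|\delta\|_\infty$ and $\|A_hq\|_\infty\le C\|\delta\|_\infty/h$. The function $(f^+-f^-)\mathcal D$ is Lipschitz with constant $C/h$. Thus (15) gives

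$$T_h(f,\phi+\delta)-T_h(f,\phi)=-\int\delta\,\Lambda\,dx'+O(\|\delta\|_\infty^2/h),\tag{16}$$

where $\Lambda(x',h)$ is the value of $(f^+-f^-)\mathcal D$ at $(x',\phi(x'))$. It is supported in a fixed bounded set.

We claim that $\Lambda\in S^\sigma$. The first term of $\mathcal D$ is covered by Lemma 2 with $\tau=0$. Let $\Lambda_2$ be the restriction of the second term to the graph. For a test function $\zeta$, Fubini's theorem and Lemma 2 give

$$\begin{aligned}\int\zeta\Lambda_2\,dx'&=\frac1V\int\!\!\int_{\mathcal E}\big(\chi pG'(A_hp)\big)(x(t))\,\zeta(x'+hy')\,dt\,dy'\,dx'\\&=\int\!\!\int W(x',h,\vartheta)\,\zeta\big(x'+hZ(x',h,\vartheta)\big)\,dx'\,d\vartheta,\end{aligned}$$

where $W\in S^\sigma$ on each of the ranges $\tau>0$ and $\tau<0$.

For small $h_0$, we have $|h\nabla_{x'}Z|\le C\epsilon^{\min(1,\sigma)}\le1/2$. So $x'\mapsto\xi=x'+hZ$ is a diffeomorphism. Its inverse is $\xi+hZ^*$, where $Z^*+Z(\xi+hZ^*,h,\vartheta)=0$. By (R2) and (R3), $Z^*\in S^\sigma$. Changing variables yields

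$$\Lambda_2(\xi,h)=\int\frac W{\det(\mathrm{Id}+h\nabla_{x'}Z)}(\xi+hZ^*,h,\vartheta)\,d\vartheta\in S^\sigma,$$

which proves the claim.

Now let $\delta$ be $\phi_{\epsilon/2}-\phi_\epsilon$ or $\phi-\phi_\epsilon$. Write it as a sum of derivatives of order $m_0>\sigma$, as in (13), and move those derivatives onto $\Lambda$. This gives

$$\Big|\partial_h^m\int\delta\Lambda\,dx'\Big|\le C\epsilon^{\gamma+m_0}\epsilon^{\sigma-m_0-m}\le C\epsilon^{r-m},\tag{17}$$

because $\gamma+\sigma=\min(\gamma+s,2\gamma-1)\ge r$.

For the first assertion, (16) identifies the derivative of $T_h$ along $\phi_\epsilon+\theta\delta$. Integrate (17) over $\theta\in[0,1]$, and include $h=0$ by continuity. For the second, apply (16) once at $(f_\epsilon,\phi_\epsilon)$. Its remainder is $O(\epsilon^{2\gamma-1})$. ∎

### 5.5. Summation over the Scales

*Proof of Proposition 1.* Let $\epsilon_i=2^{-i}h_0$ and $T^i(h)=T_h(f_{\epsilon_i},\phi_{\epsilon_i})$. Put $D_0=T^0$ and $D_i=T^i-T^{i-1}$ for $i\ge1$. By (14) and Lemmas 3 and 4,

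$$|D_i^{(m)}(h)|\le C\epsilon_i^{r-m}\qquad(0\le h\le\epsilon_i).$$

Given $h$, choose $i_*$ with $\epsilon_{i_*}/2<h\le\epsilon_{i_*}$. The second parts of the two lemmas give $|T_h(f,\phi)-T^{i_*}(h)|\le Ch^r$. Since $T^i(0)\to T_0(f,\phi)$, we also have $|T_0(f,\phi)-T^{i_*}(0)|\le Ch^r$.

Expand each $D_i$ with $i\le i_*$ to degree $\lfloor r\rfloor$. The remainders sum to at most

$$Ch^{\lfloor r\rfloor+1}\sum_{i\le i_*}\epsilon_i^{r-\lfloor r\rfloor-1}\le Ch^r.$$

The coefficient of $h^j$ is $\sum_{i\le i_*}D_i^{(j)}(0)/j!$. For $j<r$, define $c_j$ by extending this sum to all $i$, which costs $O(h^r)$. For $j=r$, the summands are bounded. Define $c_r$ by summing over the $i$ with $\epsilon_i\ge\eta$, which costs $O(h^r(1+|\log(h/\eta)|))$. These coefficients are linear in $G$ and have the stated norms. ∎

## 6. DENSITIES WITH THE LARGEST BIAS

We prove Theorem 2(b) with one construction for each term of (1). Fix the weights.

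Let $p_0$ be the indicator of a bounded smooth domain of volume one that coincides with $\{x_n>0\}$ in a cube $[-3a,3a]^n$. We perturb it inside $[-2a,2a]^n$, keeping the relevant Hölder norms bounded. All the resulting densities lie in $\mathcal P$ when $L$ is large.

Put $\eta=(MV)^{-1/n}$, $t=Mv$ and $h=\eta t^{1/n}$. Let $\square$ denote a fixed linear combination over several densities, with coefficients summing to zero. As in (10),

$$\square E[U]=\int_0^{Mv_0}t^{b-1}\,\square T_h(\cdot\,;\bar G_t)\,dt+O(e^{-cM}).\tag{18}$$

Here $\bar G_t$ is the extension, as in Section 5.1, of $u\mapsto\Phi_M(tu)$, where

$$\Phi_M(y)=\bar b\sum_k\frac{w_k\,P(MY_k>y)}{M^b\mu_k(b)}.$$

The Poisson limit gives $\Phi_M\to\Phi$ locally uniformly, together with derivatives. The limit $\Phi(y)$ is $e^{-y}$ times a nonzero polynomial. By (11), $\|\bar G_t\|_2\le Ct^{k_0}e^{-ct}$. Since $k_0+b>1/n$, we obtain the implication

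$$|\square T_h(\cdot\,;G)|\le\xi\,\|G\|_2\,\eta/h\ \text{ for all }G,h\quad\Longrightarrow\quad|\square E[U]|\le C\xi+O(e^{-cM}).\tag{19}$$

Below we use (15) with $\chi=1$. We also put $\epsilon=\lambda\eta$, where $\lambda$ is a small constant. The constants $c,C$ do not depend on $\lambda$.

### 6.1. An Oscillating Density

Take a nonzero $\omega\in C_c^\infty((0,1)^n)$ with integral zero. Let $q(x)=\epsilon^s\sum_m\omega(x/\epsilon-m)$, summed over the lattice cells contained in a fixed cube inside the support. Let $\square$ be the second difference over $p_0-q$, $p_0$, $p_0+q$.

The second derivatives of $u^\beta$ (for $\beta\neq1$) and of $-u\log u$ do not vanish at $u=1$. Hence $|\square I|\ge c\epsilon^{2s}$.

Only cells cut by the boundary of a ball contribute to $A_hq$, so $\|A_hq\|_\infty\le C\epsilon^{s+1}/h$. The linear terms in (15) cancel, and (19) gives $|\square E[U]|\le C\lambda\epsilon^{2s}$.

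For small $\lambda$, one of the three densities therefore has a bias at least a constant multiple of $M^{-2s/n}$.

### 6.2. A Thin Boundary Layer

Take a nonzero smooth $\zeta\ge0$ supported in $[-a,a]^{n-1}$, and $\omega\in C_c^\infty((1,2))$ with integral one. Inside the cube, set

$$p_1(x)=\big(1+\epsilon^s\zeta(x')\omega(x_n/\epsilon)\big)\,1\{x_n>\epsilon^{s+1}\zeta(x')\}.$$

On each vertical line, $q=p_1-p_0$ has integral zero and $L^1$ norm $O(\epsilon^{s+1})$, and it is supported in an interval of length $2\epsilon$. Thus $p_1$ is a density, and

$$I(p_1)-I(p_0)=-\bar b\,\epsilon^{s+1}\int\zeta\,dx'+O(\epsilon^{2s+1}).$$

Since $\mathcal D$ is Lipschitz with constant $C/h$, the linear term in (15) is $O(\epsilon^{s+2}/h)$. The remainder is $O(\epsilon^{2s+2}/h)$. By (19), $E[U]$ changes by at most $C\lambda\epsilon^{s+1}$.

For small $\lambda$, one of the two densities has a bias at least a constant multiple of $M^{-(s+1)/n}$.

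### 6.3. An Oscillating Boundary

Let $\zeta_1,\zeta_2\in C_c^\infty((0,\ell)^{n-1})$ have disjoint supports and integral zero. They are chosen below. Put

$$\phi_i(x')=\eta^\gamma\sum_m\zeta_i(x'/\eta-\ell m),\qquad q_i=1\{x_n>\phi_i(x')\}-1\{x_n>0\},$$

where the sum runs over the cells contained in $[-a,a]^{n-1}$.

Write $p_\theta=p_0+\theta_1q_1+\theta_2q_2$, and let $\square$ be the mixed difference over $\theta\in\{0,1\}^2$. These four densities are indicators of sets of volume one, so $\square I=0$. On the other hand,

$$\square T_h=\int_{[0,1]^2}\!\int\Big\{G'(A_hp_\theta)(q_1A_hq_2+q_2A_hq_1)+p_\theta G''(A_hp_\theta)\,A_hq_1\,A_hq_2\Big\}dx\,d\theta.$$

This is at most $C\|G\|_2\,\eta^{2\gamma}/h$ in absolute value. After division by $\eta^{2\gamma-1}$, dominated convergence therefore applies in (18).

Fix $t$ and put $x=\eta y$. The function $\eta^{1-\gamma}q_i$ is supported in the slab $|y_n|\le C\eta^{\gamma-1}$. Within the block of cells, its integral in $y_n$ is $-\bar\zeta_i(y')$, where $\bar\zeta_i$ is the periodic extension of $\zeta_i$. Uniformly away from the edge of the block,

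$$\eta^{1-\gamma}A_hq_i\to-\frac1{Vt}\int_{|y-(u,0)|^n<t}\bar\zeta_i(u)\,du,\qquad A_hp_\theta\to\Theta(y_nt^{-1/n}).$$

Here $\Theta(z)$ is the fraction of a unit ball centered at height $z$ that lies in the upper half-space. Thus $\Theta(0)=1/2$ and $1/2\le\Theta(z)\le1$ for $z\ge0$. Also, $p_\theta\to1\{y_n>0\}$ almost everywhere.

The number of cells is asymptotic to $(2a/(\ell\eta))^{n-1}$, and those near the edge form a vanishing fraction. It follows that

$$\eta^{1-2\gamma}\,\square E[U]\to\Big(\frac{2a}\ell\Big)^{n-1}\sum_{m\in\mathbb Z^{n-1}}\iint\zeta_1(u)\zeta_2(u')K(u-u'-\ell m)\,du\,du',\tag{20}$$

where

$$K(u)=\frac2V\int_{|u|^n}^\infty t^{b-1}\Phi'(t/2)\,dt+\frac1{V^2}\int_0^\infty t^{b-1}\int_{\Sigma(u,t)}\Phi''\big(t\,\Theta(y_nt^{-1/n})\big)\,dy\,dt$$

and $\Sigma(u,t)=\{y:y_n>0,\ |y|^n<t,\ |y-(u,0)|^n<t\}$. The kernel $K$ is continuous away from zero, and $|K(u)|\le Ce^{-c|u|^n}$ for $|u|\ge1$.

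We show that $K(u)\ne0$ for large $|u|$. The set $\Sigma(u,t)$ is empty unless $t>(|u|/2)^n$. Every argument of $\Phi''$ is therefore large. For large arguments, $\Phi''$ has constant sign and $|\Phi''(y)|\ge ce^{-y}$.

Restrict to $0.55|u|\le t^{1/n}\le0.6|u|$. Then $\Sigma(u,t)$ contains a half-ball of radius $0.05|u|$, and $t\le0.36|u|^n$. So the second term of $K$ is at least $e^{-0.4|u|^n}$ in absolute value. The first term is $O(e^{-0.45|u|^n})$, and it cannot cancel the second.

Fix $u_*\ne0$ with $K(u_*)\ne0$, and take a sufficiently narrow bump $\omega\ge0$ at the origin. Set

$$\zeta_1=\omega(\cdot-u_*)-\omega(\cdot-u_*-z),\qquad\zeta_2=\omega-\omega(\cdot+z).$$

Choose $|z|$ large, then choose $\ell$ large, and translate both functions into the cell. The pair of bumps at separation $u_*$ dominates (20), so the limit is nonzero. Multiplying $\omega$ by a small constant makes $\|\nabla\phi_i\|_{C^{\gamma-1}}\le1$.

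One of the four densities therefore has a bias at least $cM^{-(2\gamma-1)/n}$. The three constructions together prove Theorem 2(b). ∎

## 7. ON THE ASYMPTOTIC VARIANCE

Following [5], we choose the weights of minimal norm. As in [10], we let the number of neighbors grow.

**Theorem 3.** *Let $p\in\mathcal P$ and $r>n/2$. Let $l\to\infty$ with $\log l=o(\log M)$. Among the weights of order $J=\lfloor n/2\rfloor$ supported on $l/2\le k\le l$, take those of minimal Euclidean norm. Then*

$$\sqrt M\big(\hat H-H_\beta(p)\big)-\frac1{\sqrt M}\sum_{i=1}^M\varphi(X_i)\to0\quad\text{in }L^2,$$

*where $\varphi=(\beta/b)\big(p^{\beta-1}/I(p)-1\big)$ for $\beta\ne1$, and $\varphi=-\log p-H_1(p)$ for $\beta=1$.*

The function $\varphi$ is the efficient influence function, even when the support is known [16]. In particular, $\sqrt M(\hat H-H_\beta(p))$ converges in distribution to $N(0,E[\varphi(X_1)^2])$.

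*Proof.* On the stated range of $k$,

$$l^{-j/n}\,\frac{\Gamma(k+b+j/n)}{\Gamma(k+b)}=(k/l)^{j/n}+O(1/l).$$

The Gram matrix of $1,t^{1/n},\dots,t^{J/n}$ on $[1/2,1]$ is invertible. Hence $lw_k=W(k/l)+o(1)$ uniformly, where $W$ is continuous and $\int_{1/2}^1W=1$. Lemma 1 therefore applies. By Theorem 1, the bias of $U$ is

$$O\big(l^CM^{-r/n}+(l/M)^{(J+1)/n}\log M\big)=o(M^{-1/2}).$$

We next find the limit of $\Delta$ in (7). Condition on $X_1=x$, where $p(x)>0$ and $p$ has a continuous version near $x$. This covers almost every $x\in\mathcal X$. Put $z_i=(MVp(x)/l)^{1/n}(X_i-x)$. Then

$$l^{-1}\#\{i:z_i\in B\}\to|B|/V$$

in probability, uniformly over the balls $B$ in any bounded set. This follows from Chebyshev's inequality and approximation by finitely many cubes.

If $|z_i|>2$, the ball about $z_i$ through the origin contains a ball of radius $2$ through the origin. So with probability tending to one, all such points have $\mathrm{rk}_i>l$. Uniformly over $|z_i|\le2$ and $l/2\le k\le l+1$,

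$$\mathrm{rk}_i/l=|z_i|^n+o_P(1),\qquad Mp(x)v_{i,k}/l=k/l+o_P(1).$$

Since $g_k'(v)=\bar bv^{b-1}/\mu_k(b)$, the sum defining $\Delta_i$ is a Riemann sum:

$$l\Delta_i=-\bar b\,p(x)^{-b}\int_{1/2}^11\{|z_i|^n<t\}\,W(t)\,\frac{dt}t+o_P(1).$$

We have $l^{-1}\#\{i:|z_i|^n<t\}\to t$, so $\sum_i\Delta_i\to-\bar b\,p(x)^{-b}$. The first sum in (7) tends to $p(x)^{-b}$ if $\beta\ne1$, and to $-\log p(x)$ if $\beta=1$.

Thus $\Delta\to\varphi_0(X_1)$ in probability, where $\varphi_0=\beta p^{\beta-1}$ or $\varphi_0=-\log p-1$, respectively. By Lemma 1, the convergence also holds in $L^2$. The Efron–Stein inequality [15] gives

$$\operatorname{Var}\Big(MU-\sum_i\varphi_0(X_i)\Big)\le M\,E[(\Delta-\varphi_0(X_1))^2]=o(M).$$

Together with the bias bound and (8), this proves the theorem. ∎

## 8. CONCLUSIONS

For densities in $\mathcal P(s,\gamma,L)$, the worst-case bias of the best fixed weighting has order exactly $M^{-r/n}$ when $r=\min(2s,s+1,2\gamma-1)<n$ and $L$ is large. The three limits come from oscillations of the density, from its behavior in a thin boundary layer, and from oscillations of the boundary. For $r>n/2$, the same family of estimators attains the efficient variance without knowledge of the support.

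The lower bound concerns fixed weights and is not a minimax bound over all estimators. Supports with corners and densities that tend to zero are not covered.
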